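# Failure of the Morse–Sard theorem for distance functions on smooth manifolds with boundary

Claude

*Autonomous unpublished manuscript*

**Abstract** On a complete smooth Riemannian manifold without boundary, the Clarke critical values of the distance from a point form a null set. We show that a smooth boundary can destroy this property. Every compact connected manifold of dimension $n\ge 10$ with nonempty boundary carries a $C^\infty$ metric for which the distance from a point has an interval of critical values, and none of the corresponding spheres is a Lipschitz hypersurface. In the same dimensions we obtain compact smooth manifolds with boundary having closed geodesics of every length in an interval. In contrast, the critical values have Hausdorff dimension zero under a generic condition of finite order contact between the boundary and the geodesics.

**Key words** Morse–Sard theorem, distance function, Clarke critical value, obstacle problem, length spectrum.

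**AMS Subject Classification** *Primary* 49J52, 53C22; *Secondary* 58E05, 58K05.

## 1 Introduction

By the theorem of Morse and Sard, the critical values of a $C^\infty$ real function on a finite dimensional manifold are negligible. They even have Hausdorff dimension zero [14]. Distance functions are merely Lipschitz, and their critical points are understood in the sense of Clarke: $z$ is critical for $f$ if $0$ lies in the convex hull of the limits of gradients of $f$ at points tending to $z$. Near a noncritical point, the level set is a *Lipschitz hypersurface*, that is, a Lipschitz graph in suitable smooth coordinates.

For the distance from an arbitrary closed set, the Morse–Sard property holds in dimensions two and three [8, 12] and fails from dimension four on [7]. Smooth data restore it. After work of Itoh and Tanaka in low dimensions [9], Rifford [13] proved that the distance from a closed smooth submanifold of a complete smooth Riemannian manifold has a null set of critical values. Almost every distance sphere is therefore a Lipschitz hypersurface. Barbet, Dambrine, Daniilidis and Rifford [4] refined the underlying principle. If $\mathcal N$ is a compact $\ell$-manifold and $\phi$ is of class $C^k$ with $k\ge n+\ell(n+1)$, then
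$$f(z)=\min_{q\in\mathcal N}\phi(z,q),\qquad z\in\mathbb R^n, \tag{1.1}$$
has a null set of Clarke critical values.

We ask whether the geometric conclusion survives when the paths are subject to one smooth inequality constraint. Let $(\mathcal M,g)$ be a compact connected Riemannian manifold with boundary. Throughout, *smooth* means $C^\infty$ up to the boundary, and a *geodesic* is a locally shortest path. Given an interior point $o$, we set $f=\operatorname{dist}_g(o,\cdot)$ and denote by $\operatorname{Crit}f$ the set of its Clarke critical points in $\operatorname{int}\mathcal M\setminus\{o\}$. This is the Riemannian obstacle problem; see [3, 11] for its geodesics and [1] for the singularities of $f$. The answer is negative.

**Theorem 1** (Failure of Morse–Sard). *Let $\mathcal M$ be a compact connected smooth manifold of dimension $n\ge10$ with nonempty boundary, and let $o\in\operatorname{int}\mathcal M$. There exist a smooth metric $g$ and a nonempty open interval $I$ such that*
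$$I\subset f(\operatorname{Crit}f).$$
*Moreover, for every $r\in I$ the sphere $\{f=r\}$ has a point in $\operatorname{int}\mathcal M$ near which it is not a Lipschitz hypersurface.*

The second result is much more elementary and locates the source of the failure. For a unit vector $u$ tangent to $\partial\mathcal M$, let $c_u$ be the geodesic of $\partial\mathcal M$ with initial velocity $u$. Set $k_u(s)=\mathrm{II}(\dot c_u(s),\dot c_u(s))$, where $\mathrm{II}$ is the second fundamental form.

**Theorem 2** (Morse–Sard under finite order contact). *Let $(\mathcal M,g)$ be compact, connected and smooth, of dimension $n\ge2$. Assume that each $k_u$ which vanishes to infinite order at $0$ vanishes near $0$. Then $f(\operatorname{Crit}f)$ has Hausdorff dimension zero for every $o\in\operatorname{int}\mathcal M$. The assumption holds for analytic data, and for an open dense set of smooth metrics on $\mathcal M$.*

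Theorem 1 is deduced from a local construction, which we now state. Consider the half-space
$$\Omega=\{(t,h,x)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}:h\ge0\}$$
with its Euclidean metric $g_0$, and the Cantor set
$$K=\Big\{\sum_{j\ge1}d_j10^{-j}:d_j\in\{-3,\dots,3\}\Big\}\subset[-\tfrac13,\tfrac13].$$
The digits $d_j$ are well defined, locally constant functions on $K$. We place $K^5$ in the first five coordinates of $\mathbb R^{n-2}$, and we set $v=e_6+e_7$.

**Theorem 3** (Delay theorem). *Let $n\ge10$, $k\ge2$ and $\delta>0$. There exist $j_0\ge1$ and a smooth metric $g$ on $\Omega$ with the following properties.*

(I) *The tensor $g-g_0$ has compact support in $\{-\frac12\le t\le0\}$, and $\|g-g_0\|_{C^k}\le\delta$.*

(II) *For every $y\in K^5$ and $|D_0|\le\frac14$ there is a geodesic $\gamma:\mathbb R\to\Omega$, solving (2.1) below, such that*
$$\gamma(s)=\begin{cases}(s-D_0,\ 0,\ y+sv),& s\le-1,\\ (s-D_0-\Delta(y),\ 0,\ y+sv),& s\ge1,\end{cases}$$
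*where*
$$\Delta(y)=\sum_{j\ge j_0}\sum_{i=1}^5 7^{-5j-i}\,d_j(y_i). \tag{1.2}$$

The sum (1.2) runs over all balanced expansions in base $7$ starting at position $5j_0+1$. Hence $\Delta(K^5)$ is the interval $[-\frac12 7^{-5j_0},\frac12 7^{-5j_0}]$.

The proof exploits a scale invariance of the obstacle problem. Whether a geodesic can follow the boundary depends on the sign of $b-\kappa\lambda$, where $b$ is a curvature, $\lambda$ is a momentum and $\kappa$ is a coupling constant. This sign is unchanged when $b$ and $\lambda$ are multiplied by a tiny number $a$. A boundary of curvature $O(a)$ can thus act nonlinearly on momenta of size $a$. By composing such actions we isolate the $j$-th digit of $y_i$ at an amplitude of about $10^{-2.1j}$. It can then produce a delay of up to about the square of that amplitude. Five coordinates suffice to fill an interval because $7^5>10^{4.2}$.

Several ingredients have precedents. Filling an interval by digit sums goes back to Whitney [16]. Lerario, Rizzi and Tiberio [10] recently used such sums to disprove the Sard conjecture for smooth sub-Riemannian endpoint maps. Their singular curves choose the digits freely and are in general not minimizing. Our curves must minimize, so the metric has to extract the digits from their initial positions. Canny and Reif [6] encoded computations in shortest paths among polyhedral obstacles. The recursive undoing of intermediate steps in Section 3.1 is borrowed from reversible computation [5]. Our metrics are of Kaluza–Klein type, and Lemma 5 is a form of a construction of Weinstein [15].

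We do not claim that the dimension $10$ is optimal. For $n\le3$ the critical values are always null, by [12, Proposition 3.3] and the interior semiconcavity of $f$. We leave open the dimensions $4\le n\le9$, as well as the case of Euclidean domains with the flat metric.

Section 2 constructs the elementary perturbations of the metric. The three theorems are proved in Section 3, and Section 4 contains two applications.

## 2 Preliminaries

### 2.1 Notation

**(Rays)** Let $g$ be a metric on $\Omega$, with Hamiltonian $H(q,P)=\frac12|P|_g^2$. We write $P=(p_t,p_h,p)$. A *ray* is a curve $\gamma$ in $\Omega$, with locally Lipschitz momentum $P$, such that almost everywhere
$$\dot\gamma=\partial_PH,\qquad \dot P=-\partial_qH-\mu\,dh,\qquad \mu\ge0,\qquad \mu h=0. \tag{2.1}$$
Rays have constant speed, since $\dot h=0$ almost everywhere on $\{h=0\}$. An affine reparametrization of a ray is a ray.

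**(Digits)** Let $Ty=10y-d_1(y)$ be the shift on $K$. Fix a smooth, odd, $1$-periodic function $\sigma$ with $\sigma(u)=u$ for $|u|\le\frac25$, and a periodic primitive $\Sigma$ of $\sigma$. For all integers $m\ge0$,
$$\sigma(10^my+u)=T^my+u\qquad\big(y\in K,\ |u|\le\tfrac1{15}\big). \tag{2.2}$$

**(Scales)** The construction proceeds in stages indexed by $j\to\infty$. At stage $j$ we use
$$J=2\lfloor j^{1/4}\rfloor,\qquad \tau=2^{-J}j^{-2},\qquad \kappa=e^{-\sqrt j},\qquad\theta=\tfrac23\kappa^2\tau^3 .$$
The letter $a$ denotes any number in $(0,10^{-j/10}]$, and all estimates are uniform in $a$.

A family of functions depending on $j$ is *moderate* if each of its $C^k$ norms is at most $e^{o(j)}$. Sums, products and compositions of moderate families are moderate. So are the inverses of moderate functions of one variable whose derivatives are bounded below by a positive constant. The numbers $1/\tau$, $1/\kappa$ and $1/\theta$ are moderate. We have $\kappa\tau^{-k}\to0$ for every $k$, and $a$ times a moderate family tends to zero in every $C^k$.

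### 2.2 Preliminary results

**Lemma 4** (Rays minimize). *There is $\delta_0>0$ with the following property. Assume $\|g-g_0\|_{C^2}\le\delta_0$, and let $\gamma:[0,1]\to\Omega$ be a ray of length at most $10$. Let $Z\subset\Omega$ contain $\gamma(0)$ and satisfy $\langle P(0),z-\gamma(0)\rangle\le0$ for all $z\in Z$. Then the length of $\gamma$ equals $\operatorname{dist}_g(Z,\gamma(1))$.*

**Proof.** Let $\gamma+\zeta$ be a Lipschitz path in $\Omega$ from $Z$ to $\gamma(1)$, and let $E$ denote the energy $\frac12\int|\dot\gamma|_g^2$. By (2.1), the first variation of $E$ at $\gamma$ in the direction $\zeta$ is
$$-\langle P(0),\zeta(0)\rangle+\int_0^1\mu\,\zeta_h\,ds .$$
It is nonnegative, because $\zeta_h\ge0$ wherever $\mu>0$. Since $\Omega$ is convex and $|\dot\gamma|$ is bounded, Taylor's formula for the coefficients of $g$ gives
$$E(\gamma+\zeta)-E(\gamma)\ge\int_0^1\Big(\tfrac14|\dot\zeta|^2-C\delta_0\big(|\zeta|^2+|\zeta||\dot\zeta|\big)\Big)ds,$$
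with $C=C(n)$. As $\zeta(1)=0$, we have $\|\zeta\|_{L^2}\le\|\dot\zeta\|_{L^2}$, so the right side is nonnegative for small $\delta_0$. We conclude by parametrizing competitors with constant speed. □

Taking $Z=\{\gamma(0)\}$ shows that the rays of such a metric are geodesics.

**Lemma 5** (From a ball to a point). *Let $\mathcal B$ be a smoothly embedded closed $n$-ball in the interior of $(\mathcal M,g)$. There are a point $o'\in\mathcal B$ and a smooth metric $g'$, equal to $g$ outside $\mathcal B$, such that $\operatorname{dist}_{g'}(o',\cdot)=1+\operatorname{dist}_g(\mathcal B,\cdot)$ outside $\mathcal B$.*

**Proof.** By uniqueness of collars, we can identify $\mathcal B$ with the unit ball so that in polar coordinates $g=d\varrho^2+g_\varrho$ near $\varrho=1$. Continue $g_\varrho$ to a smooth family of metrics on the sphere which equals $\varrho^2$ times the round metric near $\varrho=0$. This defines $g'$, and we let $o'$ be the center. Every path from $o'$ to $\partial\mathcal B$ has length at least $1$, and every radius has length $1$. The formula follows. □

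**(States and moves)** Suppose that at time $s$ a ray lies in a Euclidean region, with $h=\dot h=0$ and $\dot t=1$. Its *state* is
$$(\bar x,p,D)=(x-sp,\ p,\ s-t).$$
The state is constant along straight motion. We call $D$ the *delay*.

Let $\xi$ be a Killing field of $\mathbb R^{n-2}$, that is, an affine field with skew-symmetric linear part. All our Killing fields belong to a fixed bounded set. Put $\lambda=\langle p,\xi(x)\rangle=\langle p,\xi(\bar x)\rangle$. For a smooth function $\Phi$ of one variable, the *move* $[\xi,\Phi]$ acts on states as follows:

– it transports $(\bar x,p)$ by the flow of $\xi$ for the time $\Phi'(\lambda)$;

– it adds $\lambda\Phi'(\lambda)-\Phi(\lambda)$ to $D$.

A move preserves its own $\lambda$. Consequently
$$[\xi,\Phi_1]\circ[\xi,\Phi_2]=[\xi,\Phi_1+\Phi_2],\qquad[-\xi,\Phi]=[\xi,\Phi(-\,\cdot)]. \tag{2.3}$$
In particular $[\xi,-\Phi]$ is the exact inverse of $[\xi,\Phi]$. Every move commutes with translations of $D$.

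**(Layers)** A *layer* is a slab $\{t_0\le t\le t_1,\ 0\le h\le2\}$ equipped with a Hamiltonian of the form
$$2H=p_h^2+\frac{\big(p_t+A(t,h)\lambda\big)^2}{N(t,h)^2}+|p|^2+c(t)\lambda^2,\qquad\lambda=\langle p,\xi(x)\rangle, \tag{2.4}$$
where $N-1$, $A$ and $c$ vanish near $t=t_0$ and $t=t_1$. Its *width* is $t_1-t_0$. (A cutoff in $(h,x)$ will be inserted in Section 3.1.) A family of layers is *small* if $N-1$, $A$ and $c$ tend to zero in every $C^k$ as $j\to\infty$.

In a layer, (2.1) gives
$$\dot{\bar x}=(A\dot t+c\lambda)\,\xi(\bar x),\qquad \dot p=(A\dot t+c\lambda)\,d\xi(p).$$
Thus $\lambda$ and $|p|$ are conserved, and $(\bar x,p)$ is transported by the flow of $\xi$ for the time
$$\int A\,dt+\lambda\int c\,ds. \tag{2.5}$$
The variables $(t,h,p_t,p_h)$ solve (2.1) with $\lambda$ as a constant parameter.

We say that consecutive layers *realize* $[\xi,\Phi]$ *with range* $a$ if every incoming state with $|\lambda|\le a$ is continued across them by a solution of (2.1), with $h<1$ and $\mu\le1$, whose outgoing state is its image under $[\xi,\Phi]$.

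The next lemma is the only step of the construction in which the boundary exerts a force.

**Lemma 6** (Jump over a cavity). *Let $\psi:[-2,2]\to[1,3]$ be moderate, with $\psi'\ge\frac18$. For large $j$, there is a small layer of width $6\tau$ realizing, with range $a$, a move $[\xi,\Phi]$ such that*
$$\Phi''(au)=\theta\psi(u)\quad(|u|\le1),\qquad|\Phi(0)|+|\Phi'(0)|\le a .$$

**Proof.** *Step 1. The layer.* Define $\rho(u)>0$ by
$$3\int_0^{\rho(u)}\frac{z^2\,dz}{\big(1-(\kappa\tau auz)^2\big)^{3/2}}=\psi(u). \tag{2.6}$$
By the implicit function theorem, $\rho(u)=F(\psi(u),\kappa\tau au)$ for a fixed smooth function $F$ with $F(w,0)=w^{1/3}$. For large $j$, it follows that $\rho$ is moderate, $\frac12\le\rho\le\frac32$ and $\rho'\ge\frac1{100}$.

Fix a smooth nondecreasing function $\beta$ on $[-2,2]$ which equals the identity on $[-1,1]$ and $\pm2$ near $\pm2$. Define a smooth even function $\omega$ on $\mathbb R$ by
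$$\omega(\tau\rho(u))=\kappa a\beta(u),$$
extended by constants on the remaining intervals. Then $\omega/a$ is moderate, and $\omega$ is nondecreasing on $[0,\infty)$. For $|\lambda|\le a$, the number $X_\lambda=\tau\rho(\lambda/a)$ satisfies $\omega(X_\lambda)=\kappa\lambda$.

In an auxiliary Euclidean plane, let $\Gamma$ be the graph of an even function $G$ with
$$G'(X)=-\frac{X\omega(X)}{\sqrt{1-X^2\omega(X)^2}},\qquad|X|\le4\tau .$$
Its curvature, counted positively when it bends downwards, is
$$b=(X\omega)'=\omega+X\omega'\ge\omega .$$
Let $t$ be the arclength along $\Gamma$ from $X=0$, and let $h$ be the normal distance above $\Gamma$. In these coordinates the plane has the metric $dh^2+(1+b(t)h)^2dt^2$, and $b/a$ is moderate.

Let $0\le\chi(t)\le1$ be a fixed bump function rescaled by $\tau$, equal to $1$ for $|t|\le2\tau$ and supported in $|t|<3\tau$. Define the layer by
$$N=1+\chi bh,\qquad A=\kappa\chi\,\big(h+\tfrac12bh^2\big),\qquad c=0 .$$
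It is small, since $b/a$ is moderate and $\kappa\tau^{-k}\to0$.

*Step 2. The rays.* The motion $h=0$, $\dot t=1$ solves the differential equations in (2.1) with
$$\mu=\chi\,(b-\kappa\lambda).$$
This is nonnegative where $|X|\ge X_\lambda$.

For $|t|\le2\tau$ we have $\partial_hA=\kappa N$, so $d(A\,dt)$ is $\kappa$ times the area form $N\,dh\wedge dt$. There the equations with $\mu=0$ describe a charged particle in the Euclidean plane under a uniform magnetic field. Their unit speed solutions are the arcs of constant curvature $\kappa\lambda$, with the above sign convention.

One such arc is the graph of the function $G_\lambda$ on $[-X_\lambda,X_\lambda]$ given by
$$G_\lambda'(X)=-\frac{X\kappa\lambda}{\sqrt{1-X^2\kappa^2\lambda^2}},\qquad G_\lambda(\pm X_\lambda)=G(X_\lambda).$$
It is tangent to $\Gamma$ at both ends. It lies above $\Gamma$, because $G_\lambda'\le G'$ on $[0,X_\lambda]$. Its slope and its height above $\Gamma$ are $O(a)$, so it is a graph over $t$ contained in $\{|t|<2\tau,\ h<1\}$. Following the boundary, then this arc, then the boundary again, we obtain a solution of (2.1).

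*Step 3. The move.* Let $\mathcal A(\lambda)$ be the area between the arc and $\Gamma$. The flow time (2.5) equals $\kappa\mathcal A(\lambda)$. The delay increases by the difference $\mathcal E(\lambda)$ between the lengths of the arc and of the part of $\Gamma$ below it. We have
$$\mathcal A=-2\int_0^{X_\lambda}X\,(G_\lambda'-G')\,dX,\qquad \mathcal E=2\int_0^{X_\lambda}\Big(\sqrt{1+G_\lambda'^2}-\sqrt{1+G'^2}\Big)dX .$$
Both integrands vanish at $X_\lambda$. Differentiating in $\lambda$ and using (2.6), we get
$$\kappa\mathcal A'(\lambda)=2\kappa^2\int_0^{X_\lambda}\frac{X^2\,dX}{(1-X^2\kappa^2\lambda^2)^{3/2}}=\theta\psi(\lambda/a),\qquad\mathcal E'(\lambda)=\lambda\kappa\mathcal A'(\lambda).$$
Hence $\Phi=\lambda\kappa\mathcal A-\mathcal E$ satisfies $\Phi'=\kappa\mathcal A$ and $\lambda\Phi'-\Phi=\mathcal E$, as required. The last estimate holds because $\mathcal A$ and $\mathcal E$ are $O(\kappa a)$. □

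**Lemma 7** (Exact realization). *Let $\Psi$ be moderate on $[-2,2]$, with $\|\Psi\|_{C^3}\le\kappa^3$. For large $j$, the move $[\xi,a^2\Psi(\cdot/a)]$ is realized with range $a$ by four small layers of total width $24\tau$.*

**Proof.** If the coefficients in (2.4) do not depend on $h$, the ray stays on $h=0$, with $\mu=0$ and $\dot t=\sqrt{1-c\lambda^2}/N$. Let $\chi_1\ge0$ be a fixed bump function rescaled to have integral $1$ and support in $|t|<3\tau$.

For the first layer take $N=1$, $A=0$ and $c=-4\theta\chi_1$. By (2.5), the flow time is $\int c\lambda(1-c\lambda^2)^{-1/2}dt$. The delay increases by $\int((1-c\lambda^2)^{-1/2}-1)\,dt$. So this layer realizes $[\xi,\Phi_1]$, where
$$\Phi_1(\lambda)=\int\big(1-\sqrt{1-c\lambda^2}\big)\,dt .$$
Since $\Phi_1''=\int c(1-c\lambda^2)^{-3/2}dt$, we can write $\Phi_1''(au)=\theta(-4+\varepsilon(u))$, with $\varepsilon\to0$ in every $C^k([-2,2])$.

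For the second layer, apply Lemma 6 to $-\xi$ and $\psi(u)=2+u/4$. For the third, apply it to $\xi$ and
$$\psi(u)=2+u/4-\varepsilon(u)+\Psi''(u)/\theta .$$
This is allowed because $\kappa^3/\theta\to0$. By (2.3), the three layers together realize a move $[\xi,\Phi]$ with
$$\Phi''(au)=\theta(-4+\varepsilon)+\theta(2-u/4)+\theta(2+u/4-\varepsilon)+\Psi''(u)=\Psi''(u).$$
Thus $a^2\Psi(\lambda/a)-\Phi(\lambda)=\alpha_0+\alpha_1\lambda$ on $[-a,a]$, where $\alpha_0,\alpha_1=O(a)$. The small layer $N=1-\alpha_0\chi_1$, $A=\alpha_1\chi_1$, $c=0$ realizes this remaining affine function. □

## 3 Proofs of the results

### 3.1 Proof of the delay theorem (Theorem 3)

Fix a large $j$ and an index $i\in\{1,\dots,5\}$. In Steps 1–3 we build a finite sequence of moves, independent of $y$, which acts by
$$(y,v,D)\longmapsto\big(y,\ v,\ D+7^{-5j-i}d_j(y_i)\big)\qquad\text{for all }y\in K^5. \tag{3.1}$$

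**Step 1. Two shears.** We use the Killing fields
$$\xi_0=x_7\partial_8-x_8\partial_7,\qquad\partial_8,\qquad\xi_i=x_i\partial_6-x_6\partial_i .$$
Their flows preserve the two conditions
$$\langle p,\xi_i(\bar x)\rangle=y_i,\qquad p_7^2+p_8^2=1,$$
which hold for the state $(y,v,D)$. To a state satisfying them we attach the *register* $r=(r_1,r_2)$, defined by
$$r_1=\langle p,\xi_0(\bar x)\rangle,\qquad(p_7,p_8)=(\cos r_2,\sin r_2).$$
Initially $r=0$. The fields $\xi_0$ and $\xi_i$ rotate orthogonal planes, and $r_1=\bar x_7p_8-\bar x_8p_7$. For $\alpha\in[0,1]$ we therefore have the following actions on the register:
$$[\xi_0+\alpha\xi_i,\ \phi]:\quad r\mapsto\big(r_1,\ r_2+\phi'(r_1+\alpha y_i)\big), \tag{3.2}$$
$$[\partial_8,\ -\phi\circ\arcsin]:\quad r\mapsto\big(r_1+\phi'(r_2),\ r_2\big)\qquad(|r_2|<\pi/2). \tag{3.3}$$

We shall always take $\phi=a^2\Psi(\cdot/a)$, with $\Psi$ moderate on $\mathbb R$ and $\|\Psi\|_{C^3}=O(\kappa^4)$. Lemma 7 then applies to both moves and to their inverses. For (3.3), note that $u\mapsto a^{-1}\arcsin(au)$ tends to the identity in every $C^k([-2,2])$.

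Call the move (3.2) *admissible* at $r$ if $|r_1+\alpha y_i|\le a$, and the move (3.3) if $|r_2|\le a$. In both cases $|\lambda|\le a$. A *word* is a finite sequence of such moves, written as a composition. It is admissible at $r$ if each move is admissible when it is applied. The inverse word consists of the inverse moves in the reverse order. If $S$ is admissible at $r$, then $S^{-1}$ is admissible at $S(r)$, because it retraces the same register values.

**Step 2. Reaching a remote digit.** Set
$$m=\lfloor(j-1)/J\rfloor,\qquad M=10^m,\qquad\eta=\kappa^4M^{-2},\qquad a_1=10^{-j/10}.$$
Since $M=e^{o(j)}$, the function $\Psi(u)=\kappa^4M^{-3}\Sigma(Mu)$ meets the above requirements. It gives $\phi'(\lambda)=\eta a\,\sigma(M\lambda/a)$.

Let $\mathbf e_1,\mathbf e_2$ be the standard basis of the register plane, with indices read modulo $2$. By (3.2) and (3.3) we have moves
$$B_1(r)=r+\eta a_1\,\sigma\big(M(y_i+r_1/a_1)\big)\,\mathbf e_2,$$
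$$B_l(r)=r+\eta a_l\,\sigma\big(M\langle r,\mathbf e_l\rangle/a_l\big)\,\mathbf e_{l+1}\qquad(l\ge2).$$
Here $B_1$ is (3.2) with $\alpha=a_1$, and $B_l$ has range $a_l$. The numbers $a_2,a_3,\dots$ are chosen inductively in the next claim. Define the words
$$S_1=B_1,\qquad S_l=S_{l-1}^{-1}\circ B_l\circ S_{l-1}.$$
The word $S_l$ consists of $2^l-1$ moves.

**Claim 1** (shifting the digits). *For $1\le l\le J$ there are a matrix $L_l$ and a vector $\mathbf w_l$, independent of $y$, such that*
$$\|L_l-\mathrm{Id}\|\le4\eta M,\qquad a_{l+1}:=\langle\mathbf w_l,\mathbf e_{l+1}\rangle\in[\tfrac12\eta a_l,\,2\eta a_l],$$
*and the following holds. If $y_i\in K$ and $|r|\le a_l/(100M)$, then $S_l$ is admissible at $r$ and*
$$S_l(r)=L_lr+(T^{ml}y_i)\,\mathbf w_l . \tag{3.4}$$

*Proof of Claim 1.* We take $j$ so large that $\eta M\le1/200$. For $l=1$, admissibility is clear, and (2.2) gives (3.4) with $L_1r=r+\eta Mr_1\mathbf e_2$ and $\mathbf w_1=\eta a_1\mathbf e_2$.

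Assume the claim for $l-1$ and write $L=L_{l-1}$, so that $\|L^{\pm1}\|\le2$. Let $|r|\le a_l/(100M)$ and put $u=\langle Lr,\mathbf e_l\rangle/a_l$. Then $|Mu|\le1/50$. The induction hypothesis applies at $r$ and gives
$$\langle S_{l-1}(r),\mathbf e_l\rangle=a_l\big(T^{m(l-1)}y_i+u\big).$$
Hence $B_l$ is admissible at $S_{l-1}(r)$. By (2.2), it adds $\eta a_l(T^{ml}y_i+Mu)\,\mathbf e_{l+1}$ to the register. Set
$$r'=r+\eta a_l\big(T^{ml}y_i+Mu\big)L^{-1}\mathbf e_{l+1}.$$
We have
$$|r'|\le a_l\le2\eta a_{l-1}\le a_{l-1}/(100M).$$
So the induction hypothesis also applies at $r'$, and it shows that $S_{l-1}(r')=B_l(S_{l-1}(r))$. Therefore $S_{l-1}^{-1}$ is admissible at this point, and $S_l(r)=r'$. This is (3.4), with
$$L_lr=r+\eta M\langle Lr,\mathbf e_l\rangle L^{-1}\mathbf e_{l+1},\qquad\mathbf w_l=\eta a_lL^{-1}\mathbf e_{l+1}.$$
The two estimates follow from $\|L-\mathrm{Id}\|\le1/50$. ♦

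**Step 3. Turning the digit into a delay.** Put $a=a_{J+1}$ and $m'=j-1-mJ$, so that $0\le m'<J$. Since $J$ is even, $S_J$ takes $r=0$ to a register with $r_1=a\,T^{mJ}y_i$. Consider the move $C=[\xi_0,\phi]$ with range $a$, where
$$\phi(\lambda)=-7^{-5j-i}\Big(10\,\sigma\big(10^{m'}\lambda/a\big)-\sigma\big(10^{m'+1}\lambda/a\big)\Big).$$
By Claim 1 and the inequality $mJ\le j$,
$$a\ge a_1(\eta/2)^J\ge10^{-2.1j}(\kappa^4/2)^J=10^{-2.1j}e^{-o(j)}.$$
Since $10^{m'}=e^{o(j)}$, every $C^k$ norm of $\Psi(u)=a^{-2}\phi(au)$ is at most $(10^{4.2}/7^5)^je^{o(j)}$. As $10^{4.2}<16000<7^5$, this decays exponentially, and in particular it is $O(\kappa^4)$. Thus $C$ meets the requirements of Step 1.

By (2.2), for $\lambda$ near $a\,T^{mJ}y_i$ the function $\phi$ is constant, equal to
$$-7^{-5j-i}\big(10\,T^{j-1}y_i-T^jy_i\big)=-7^{-5j-i}d_j(y_i).$$
So $C$ is admissible, leaves $(\bar x,p)$ unchanged, and adds $7^{-5j-i}d_j(y_i)$ to the delay. The word $S_J^{-1}$ is the exact inverse of $S_J$ on states, and it commutes with translations of $D$. Consequently
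$$W_{j,i}=S_J^{-1}\circ C\circ S_J$$
is admissible at $r=0$ and acts by (3.1).

**Step 4. Assembling the metric.** The word $W_{j,i}$ has fewer than $2^{J+1}$ moves. By Lemma 7, it is realized by small layers of total width at most $48\cdot2^J\tau=48j^{-2}$. Take $j_0$ large. Place the layers of the words $W_{j,i}$, for $j\ge j_0$ and $1\le i\le5$, consecutively in $\{-\frac12<t<0\}$, so that they accumulate at $t=0$.

Let $H_0$ be the Euclidean Hamiltonian. In each layer, multiply $H-H_0$ by a fixed cutoff in $(h,x)$, equal to $1$ on $\{h\le1,\ |x|\le10\}$ and supported in $\{h<2,\ |x|<11\}$. Elsewhere put $H=H_0$. On the layers of stage $j$, the coefficients of $H-H_0$ tend to zero in every $C^k$ as $j\to\infty$. They are therefore smooth across $t=0$. For large $j_0$, $H$ is the Hamiltonian of a smooth metric $g$ satisfying (I) and the hypothesis of Lemma 4.

Start with the state $(y,v,D_0)$ and concatenate the solutions provided by the layers. By (3.1), we obtain a solution defined for $s<s_*:=D_0+\Delta(y)$, and $s_*<1$. It does not meet the cutoff. Indeed $h<1$ throughout, and $|x|\le3$ at $s=-1$. As long as $|x|\le10$, its speed is $\sqrt3$ for $g$, hence at most $2$ for $g_0$. Thus $|x|\le7$ on $[-1,s_*)$.

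Since $\mu$ is bounded, (2.1) shows that the velocity is Lipschitz up to $s_*$. Evaluating at the ends of the words, we see that the limiting position is $(0,0,y+s_*v)$ and the limiting velocity is $(1,0,v)$. Continuing along a straight line gives a ray as in (II). It is a geodesic by Lemma 4. □

### 3.2 Proof of the failure of Morse–Sard (Theorem 1)

Take $g$ from Theorem 3, with $k=2$ and $\delta\le\delta_0$ so small that $g\ge g_0/4$. Let $\gamma_y$ be the rays with $D_0=0$. Put $\mathbf n=(1,0,v)$, so that $|\mathbf n|=\sqrt3$, and consider the sets
$$Z_-=\{q:\langle\mathbf n,q\rangle\le-6\},\qquad Z_+=\{q:\langle\mathbf n,q\rangle\ge18\},\qquad Z_0=\{h\ge20\}.$$
The ray $\gamma_y$ meets $\partial Z_-$ at $s=-2$ and $\partial Z_+$ at $s=6+\Delta(y)/3$, both times with velocity $\mathbf n$. The midpoint of this arc is $z_y=\gamma_y(2+\Delta(y)/6)$. Lemma 4, applied to each half, gives
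$$\operatorname{dist}_g(Z_-,z_y)=\operatorname{dist}_g(Z_+,z_y)=R(y):=\sqrt3\,\big(4+\Delta(y)/6\big). \tag{3.5}$$
Also $\operatorname{dist}_g(Z_0,z_y)\ge10>R(y)$.

We now move the relevant points to the interior. Let $\Omega'=\{h\ge-\ell(t)\}$, where $\ell$ is smooth, vanishes on $[-1,1]$ and is positive elsewhere. Extend $g$ to $\Omega'$ by $g_0$. The retraction $h\mapsto\max(h,0)$ does not increase lengths and preserves $Z_\pm$ and $Z_0$, so the above distances are unchanged. The midpoints and the endpoints of our arcs lie in $\operatorname{int}\Omega'$.

The initial endpoints lie in a compact convex subset of $\partial Z_-\cap\operatorname{int}\Omega'$, and similarly for the final ones. Choose smooth convex bodies in $Z_\pm\cap\operatorname{int}\Omega'$ containing these subsets in a flat face. Join them by a thin tube inside $Z_-\cup Z_0\cup Z_+$. We obtain a smooth closed ball $\mathcal B\subset\operatorname{int}\Omega'$ which contains all the endpoints and is contained in $Z_-\cup Z_0\cup Z_+$. By (3.5), both halves of each arc are shortest paths from $\mathcal B$ to $z_y$.

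Since $\Omega'$ is diffeomorphic to a half-space, we may identify it with a boundary chart of $\mathcal M$. Choose a metric on $\mathcal M$ which agrees with $g$ on the points of $\Omega'$ within Euclidean distance $100$ of $\mathcal B$. This does not affect $\operatorname{dist}(\mathcal B,z_y)$. Apply Lemma 5, and move $o'$ to $o$ by a diffeomorphism of $\mathcal M$. The resulting distance function satisfies
$$f(z_y)=1+R(y).$$
These values fill an interval. Let $I$ be its interior.

Put $\nu=\mathbf n/\sqrt3$. Choose $\epsilon>0$, independent of $y$, such that the ball of radius $3\epsilon$ about $z_y$ is interior and Euclidean. Along the two shortest paths we have
$$f(z_y+u\nu)=f(z_y)-|u|\qquad(|u|\le\epsilon). \tag{3.6}$$
For $z$ in this ball, the triangle inequality then gives
$$f(z_y)-|z-z_y|\ \le\ f(z)\ \le\ f(z_y)-\epsilon+|z-(z_y\pm\epsilon\nu)|. \tag{3.7}$$
Both bounds are attained at $z=z_y\pm u\nu$ for $0<u<\epsilon$. So $f$ is differentiable at these points, with gradient $\mp\nu$. Letting $u\to0$, we find $z_y\in\operatorname{Crit}f$. This proves the first assertion.

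Now let $r\in I$. Using a nonterminating expansion in base $7$, choose $y$ with $f(z_y)=r$ such that infinitely many digits in (1.2) exceed $-3$. By lowering a remote digit, we obtain points $z_{y'}$ arbitrarily close to $z_y$ with $f(z_{y'})<r$.

Suppose that $\{f=r\}$ is a Lipschitz hypersurface near $z_y$. It then divides a neighborhood $V$ of $z_y$ into two components, each of positive lower density at $z_y$. Let $V'\subset V$ be a ball centered at $z_y$, and let $U_\pm$ be the open balls of radius $\epsilon$ centered at $z_y\pm\epsilon\nu$. By (3.7), the convex sets $U_\pm\cap V'$ avoid the sphere. Their union has density one at $z_y$, so they lie in different components.

Fix a small $u>0$. For $z_{y'}$ close to $z_y$, the segment $z_{y'}+[-u,u]\nu$ joins these two sets inside $V'$. By (3.6), $f<r$ on this segment. This is a contradiction. □

### 3.3 Proof of Morse–Sard under finite order contact (Theorem 2)

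We use the following regularity theorem [3, 11]. A unit speed shortest path in $\mathcal M$ has Lipschitz velocity. Its acceleration vanishes in the interior, and is normal to $\partial\mathcal M$ at almost every contact time.

For analytic obstacles in Euclidean space, the next claim is due to Albrecht and Berg [2].

**Claim 2** (finitely many arcs). *A shortest path between interior points is a finite concatenation of geodesic arcs of $\partial\mathcal M$ and of arcs which are interior except possibly at their ends.*

*Proof of Claim 2.* Let $0$ be a contact time. In boundary normal coordinates $g=dh^2+g_h$, the path $(h(s),x(s))$ satisfies $h(0)=\dot h(0)=0$. Put $u=\dot x(0)$, and
$$Q(s)=\tfrac12\partial_hg_h(\dot x,\dot x),\qquad E=|h|+|\dot h|+|x-c_u|+|\dot x-\dot c_u| .$$
We choose the sign of $\mathrm{II}$ so that $Q=k_u+O(E)$. We have $\ddot h=Q$ on $\{h>0\}$, and $\ddot h=0$ almost everywhere on $\{h=0\}$. The curve $x$ solves the geodesic equation of $\partial\mathcal M$ up to an error $O(|h|+|\dot h|)$. Hence $\dot E\le CE+|k_u|$, and Gronwall's lemma gives
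$$E(s)\le C'\int_0^s|k_u|\qquad\text{for small }s>0 .$$

If $k_u$ vanishes near $0$, the path stays on the boundary for small $s>0$. Otherwise $k_u=\alpha s^d+O(s^{d+1})$ with $\alpha\ne0$. Then $Q=\alpha s^d+O(s^{d+1})$ has a strict sign on some interval $(0,\epsilon)$. No component of $\{h>0\}$ is contained in this interval, because $\dot h$ would vanish at both of its ends. After decreasing $\epsilon$, the function $h$ is therefore either positive or identically zero on $(0,\epsilon)$. The same holds for negative times, and the claim follows by compactness. ♦

Let $z\in\operatorname{Crit}f$. Where $f$ is differentiable, its gradient is the final velocity of any shortest path from $o$. By compactness of shortest paths and Carathéodory's theorem, there are shortest paths $\gamma_0,\dots,\gamma_m$ from $o$ to $z$, and positive weights $\lambda_i$ of sum one, such that
$$\sum_{i=0}^m\lambda_i\,\dot\gamma_i(f(z))=0. \tag{3.8}$$

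Extend $\mathcal M$ to a closed Riemannian manifold $\widehat{\mathcal M}$ of the same dimension. By Claim 2, each $\gamma_i$ splits into finitely many short geodesic arcs of $\widehat{\mathcal M}$ or of $\partial\mathcal M$. Let its intermediate nodes $\mathbf q^i$ vary, in $\partial\mathcal M$ if they are adjacent to a boundary arc and in $\widehat{\mathcal M}$ otherwise. Let $L_i(z,\mathbf q^i)$ be the sum of the distances between consecutive nodes, each measured in $\widehat{\mathcal M}$ or in $\partial\mathcal M$ according to the type of the arc. It is smooth on the open set where these distances are positive and below the respective injectivity radii.

As in [4, Section 3.2], consider the smooth function
$$(\lambda,z,\mathbf q^0,\dots,\mathbf q^m)\longmapsto\sum_{i=0}^m\lambda_iL_i(z,\mathbf q^i),$$
with $\lambda$ in the open simplex. At our configuration its value is $f(z)$. Its derivative in $\lambda$ vanishes because the $L_i$ are equal. Its derivative in the nodes vanishes because the $\gamma_i$ are $C^1$, and its derivative in $z$ vanishes by (3.8). There are only countably many such functions, and the critical values of each have Hausdorff dimension zero [14]. This proves the first assertion.

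For analytic data, the functions $k_u$ are analytic and the assumption holds. For the generic statement, consider the metrics such that
$$\big(k_u(0),\dots,k_u^{(2n-3)}(0)\big)\ne0\quad\text{for every unit vector }u\text{ tangent to }\partial\mathcal M. \tag{3.9}$$
They form an open set, by compactness. To prove density, replace $g_h$ by $e^{2h\varphi}g_h$ near the boundary, using a fixed cutoff in $h$, where $\varphi$ is a function on $\partial\mathcal M$. This leaves $c_u$ unchanged and adds $\varphi\circ c_u$ to $k_u$.

Let $\varphi$ range over a finite dimensional space $\mathcal V$ realizing all jets of order $2n-3$ at each point. The vector in (3.9) then defines a submersion of the pairs $(\varphi,u)$ to $\mathbb R^{2n-2}$. Since $u$ ranges over a manifold of dimension $2n-3$, the zero set has dimension $\dim\mathcal V-1$. Its projection to $\mathcal V$ is null, so (3.9) holds for almost every $\varphi$. □

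## 4 Applications

### 4.1 Lengths of closed geodesics

On a closed smooth Riemannian manifold, closed geodesics are critical points of smooth functions on finite dimensional spaces of broken geodesics. Their lengths therefore form a null set. This also fails in the presence of a boundary.

**Proposition 8** (An interval in the length spectrum). *For every $n\ge10$ there is a compact smooth Riemannian $n$-manifold with boundary having closed geodesics of every length in a nontrivial interval.*

**Proof.** Take $g$ and $\mathbf n$ as in Section 3.2. The vector $\mathbf m=\partial_t-\mathbf n/3$ is orthogonal to $\mathbf n$, to $\partial_h$ and to every $y\in K^5$. For $D_0=-\Delta(y)/2$, the geodesic of Theorem 3 is
$$\gamma(s)=\big(s\pm\tfrac16\Delta(y)\big)\mathbf n+y\pm\tfrac12\Delta(y)\,\mathbf m,$$
with the upper signs for $s\le-1$ and the lower signs for $s\ge1$.

Write the points of $\Omega$ as $\alpha\mathbf n+h\partial_h+w$. Here $w$ is expressed in an orthonormal basis of $\{\mathbf n,\partial_h\}^\perp$ whose first vector is parallel to $\mathbf m$. For large $\Lambda$, consider the box
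$$|\alpha|\le\Lambda,\qquad0\le h\le\Lambda,\qquad w\in[-\Lambda,\Lambda]^{n-2}.$$
Identify opposite $w$-faces by translation. Identify the faces $\alpha=\pm\Lambda$ by a translation followed by the reflection $w_1\mapsto-w_1$. The metric is Euclidean near the identified faces, so we obtain a compact smooth Riemannian manifold with boundary. Each of the above geodesics closes up with matching velocity, and has length $\sqrt3\,(2\Lambda+\Delta(y)/3)$. These lengths fill an interval. □

### 4.2 Finite dimensional representation

Theorem 1 also rules out a smooth finite dimensional reduction of the obstacle problem.

**Corollary 9** (No min-type representation). *The distance function constructed in Theorem 1 has a point of $\operatorname{int}\mathcal M\setminus\{o\}$ in no neighborhood of which it can be written in the form (1.1) with $\mathcal N$ a compact manifold and $\phi$ smooth.*

**Proof.** Otherwise, countably many coordinate neighborhoods admitting such a representation would cover $\operatorname{Crit}f$. By [4, Theorem 1], recalled in the introduction, $f(\operatorname{Crit}f)$ would be null. □
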